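# Sharp Limits on the Efficiency Gain of Convex Composite Quasi-Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite quasi-likelihood replaces one convex loss by a nonnegative combination of $K$ of them. We determine the most that this can gain. If each score is bounded by $\gamma$ standard deviations, the asymptotic variance improves on that of the best component by at most the factor $1+(K-1)\tanh\{\log\gamma/(K-1)\}\le 1+\log\gamma$. The bound is attained at a symmetric log-concave error law. We also find the exact limit when only the combined score is bounded.

We then give bounds on sample size that need no assumption on the error law. They apply to Gaussian designs, nonrandom weights and locally conic constraints of effective dimension $n^\zeta\le d\le n^{1-\zeta}$, and they cover the oracle estimator. The same constant remains sharp, and the bound holds whenever $\gamma^2d\log^{10}n\le n$. With no restriction on $K$ or $\gamma$, the accuracy of a composite is asymptotically matched by one suitably chosen quantile loss with $(\frac12+o(1))\log(n/d)$ times as many observations. The constant $\frac12$ cannot be lowered.

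## 1 Introduction

Consider the linear model
$$\mathbf Y=\mathbf X\beta^*+\varepsilon, \tag{1}$$
where $\mathbf X$ is $n\times p$, the vector $\beta^*$ has $s$ nonzero entries, and the errors are i.i.d. with distribution $F$. The best loss for fitting (1) depends on $F$. Bradic, Fan and Wang (2011), hereafter BFW, therefore proposed the composite loss $\rho_w=\sum_{k=1}^Kw_k\rho_k$, with convex $\rho_k$ and $w_k\ge0$, together with a weighted $L_1$-penalty. They gave conditions under which the resulting estimator has the oracle property in ultrahigh dimension, and chose $w$ to minimize its asymptotic variance.

The optimal combination is at least as efficient as each of its components. How much more efficient can it be, if the losses and the error law are chosen as favorably as possible?

We show that the answer is logarithmic and find the constants. For the asymptotic variance, the largest gain from $K$ losses of sensitivity at most $\gamma$ is
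$$G(K,\gamma)=1+(K-1)\tanh\Big(\frac{\log\gamma}{K-1}\Big)\le\min(K,\,1+\log\gamma). \tag{2}$$
For the nine deciles used by BFW, this is below $2.1$. Moreover, a tenfold gain from any dictionary requires a combined score that exceeds $2000$ standard deviations somewhere.

A bound on asymptotic variances leaves open larger gains for irregular errors, or for losses that change with $n$. We treat these cases for Gaussian designs, nonrandom weights and locally conic constraints whose effective dimension $d$ grows polynomially. The constant (2) then bounds the saving in sample size for every error law, provided $\gamma^2d\log^{10}n\le n$. Without that proviso, the largest saving over the best single quantile loss is asymptotically $\frac12\log(n/d)$.

Weighted composite quantile regression goes back to Koenker (1984). Zou and Yuan (2008) compared the equally weighted version with least squares, and Zhao and Xiao (2014) studied the approach of optimal weighting to the Fisher information. Feng, Kao, Xu and Samworth (2024) identified the best convex loss for a given density. These works do not give a worst-case comparison of a composite with its own components, and we know of no earlier sharp one. The closest result in spirit concerns penalties: Oymak et al. (2015) showed that sums of structure-inducing norms need the same order of measurements as the best single norm. In binary testing, a single threshold is known to lose a logarithmic factor (Pensia, Jog and Loh, 2024).

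Our high-dimensional analysis uses the Gaussian min-max theorem of Gordon (1988) and Thrampoulidis, Oymak and Hassibi (2015). That estimation error acts as extra Gaussian noise is known from El Karoui et al. (2013) and Donoho and Montanari (2016), for a fixed loss and error law with $p$ proportional to $n$. Here the conclusions must hold uniformly over both.

Section 2 defines the gain and the estimators. Section 3 states the bounds, Section 4 applies them to the two examples of BFW, and Section 5 discusses their scope. Conditions, lemmas and proofs are in Appendices A, B and C.

## 2 The gain of a composite loss

Let $\psi_k$ be the right derivative of $\rho_k$. Given an error law $F$, translate each loss so that $E\psi_k(\varepsilon)=0$, and let $a_k$ be the derivative of $c\mapsto E\psi_k(\varepsilon+c)$ at zero. Write $\psi_w=\sum_kw_k\psi_k$. The variance factor of BFW is
$$\sigma_w^2(F)=\frac{E\psi_w^2(\varepsilon)}{(\sum_kw_ka_k)^2}. \tag{3}$$
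Let $\sigma_k^2(F)$ be its value for $\rho_k$ alone. The *gain* of the composite is $\min_k\sigma_k^2/\sigma_w^2$. Unless stated otherwise, weights are nonnegative and not all zero.

The *sensitivity* of a score $\psi$ is
$$\operatorname{ess\,sup}|\psi(\varepsilon)|\big/\{E\psi^2(\varepsilon)\}^{1/2}.$$
This is the self-standardized gross-error sensitivity of robust statistics. For the check loss at level $\tau\le1/2$ and any continuous $F$, it equals $\{(1-\tau)/\tau\}^{1/2}$. We put $G(1,\gamma)=1$ and $G(K,\infty)=K$.

As in the examples of BFW, the estimator fits a separate location for each loss:
$$\hat\beta\in\arg\min_{\beta\in\mathcal B}L(\mathbf Y-\mathbf X\beta),\qquad L(e)=\sum_{k=1}^Kw_k\min_{b}\sum_{i=1}^n\rho_k(e_i-b). \tag{4}$$
Here $\mathcal B$ is a convex set that agrees near $\beta^*$ with a cone of statistical dimension $d$ (Condition 3). The main example is the weighted ball
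$$\mathcal B=\Big\{\beta:\sum_jc_j|\beta_j|\le\sum_jc_j|\beta_j^*|\Big\}.$$
If $c_j$ vanishes exactly on the support of $\beta^*$, then (4) is the oracle estimator and $d=s$. If all $c_j=1$, it is the ideally constrained LASSO. For uncorrelated covariates and $s\le p/2$, $d$ is then of order $s\log(p/s)$ (Amelunxen et al., 2014).

## 3 Sampling properties

### 3.1 Asymptotic variance

**Theorem 3.1.** *Assume Condition 1, and let every $\psi_k$ have sensitivity at most $\gamma\in(1,\infty]$. Write $G=G(K,\gamma)$.*

*(a) The gain is at most $G$. More generally, for every $m\ge1$ there is a weight vector $w'\geq 0$ with at most $m$ nonzero entries such that*
$$\sigma_{w'}^2\le\{1+(G-1)/m\}\,\sigma_w^2.$$

*(b) For every $K\ge2$ and finite $\gamma$, the gain $G$ is attained by $K$ check losses at a symmetric log-concave law $F_{K,\gamma}$.*

**Remark 1.** BFW observed that their optimal weights are often sparse. By (a), $\lceil\log\gamma\rceil$ members of any dictionary retain half of its efficiency. In example (b), any $m$ members retain at most a fraction $m/G$. So the order $\log\gamma$ is also necessary when $K$ is large.

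### 3.2 Robustness of the combined score

A robust composite may contain very sensitive components with small weights. This changes only lower-order terms.

**Theorem 3.2.** *Assume Condition 1, and let $\psi_w$ have sensitivity at most $\gamma\in(1,\infty)$. Put $v(t)=t-e^{-t}\sinh t$, and define $t>0$ by $\gamma^2=\sinh^2t/v(t)$. The supremum of the gain over all $K$, losses, weights and error laws is exactly $t^2/v(t)$. As $\gamma\to\infty$, this equals*
$$\log\gamma+\tfrac12\log\log\gamma+O(1).$$

For example, $\gamma=2.95$ permits a gain of about $2.65$, whereas a gain of $10$ requires $\gamma>2000$.

### 3.3 Sample size in high dimensions

From now on, the error law, the losses, the nonrandom weights, $p$, $\mathcal B$ and a target accuracy $r>0$ may all vary with $n$. The error law may have atoms and need not have moments. Distance to $\beta^*$ is measured by $\|\Sigma^{1/2}(\beta-\beta^*)\|$, where $\Sigma$ is the covariance matrix of the covariates. With $\theta=d^{-1/4}$, define the events

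- $\mathcal E_-$: some solution of (4) lies within $(1-\theta)r$ of $\beta^*$;
- $\mathcal E_+$: solutions exist, and all lie within $(1+\theta)r$ of $\beta^*$.

Let $F_r=F*N(0,r^2)$, and fix $\eta\in(0,1)$.

**Theorem 3.3.** *Assume Conditions 2 and 3. Suppose that each score has sensitivity at most $\gamma>1$ under $F_r$, where $\gamma^2d\log^{10}n\le n$. Put*
$$N_w=d\,\sigma_w^2(F_r)/r^2.$$

*(a) If $n\ge(1+\eta)N_w$, then $P(\mathcal E_+)\to1$. If $n\le(1-\eta)N_w$, then $P(\mathcal E_-)\to0$.*

*(b) If the composite has $\liminf P(\mathcal E_-)>0$ with $n$ observations, then one of its components has $P(\mathcal E_+)\to1$ with $\lceil(1+\eta)G(K,\gamma)n\rceil$ observations.*

*(c) Fix $K\ge2$ and $\gamma$, and let $\mathcal B-\beta^*$ be a cone. In the example of Theorem 3.1(b), $r$ can be chosen so that the composite has $P(\mathcal E_-)\to1$ with $n$ observations, while each component has $P(\mathcal E_+)\to0$ with $\lfloor(1-\eta)G(K,\gamma)n\rfloor$ observations.*

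**Remark 2.** By (a), formula (3) gives the required sample size even when it is undefined at $F$ itself. One only has to smooth $F$ at the scale of the desired accuracy.

### 3.4 Arbitrary convex losses

In Theorem 3.1 the gain is unbounded as $K$ and $\gamma$ grow. At a given sample size, the dimension limits it.

**Theorem 3.4.** *Assume Conditions 2 and 3, with no restriction on $K$ or on the sensitivities. Put $\Gamma=\frac12\log(n/d)$.*

*(a) If a composite has $\liminf P(\mathcal E_-)>0$ with $n$ observations, then a single check loss has $P(\mathcal E_+)\to1$ with $\lceil(1+\eta)\Gamma n\rceil$ observations. Its level depends only on $F,r,n,d$ and $\eta$.*

*(b) Let $\mathcal B-\beta^*$ be a cone. There are symmetric log-concave error laws, accuracies $r$ and composite quantile losses for which $P(\mathcal E_-)\to1$ with $n$ observations, while every sequence of single check losses has $P(\mathcal E_+)\to0$ with $\lfloor(1-\eta)\Gamma n\rfloor$ observations.*

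**Remark 3.** For the oracle estimator with $s\asymp n^{\alpha_0}$ and $0<\alpha_0<1$, the largest saving is asymptotically $\frac12(1-\alpha_0)\log n$. Part (a) applies to least squares, to $L_q$ losses with diverging $q$, and to losses designed with knowledge of $F$.

## 4 Examples

### 4.1 Composite $L_1$-$L_2$ regression

Let the errors be symmetric, with variance $\sigma^2$ and a density $f$ that is continuous and positive at zero. Put
$$a=E|\varepsilon|/\sigma,\qquad x=2\sigma f(0),\qquad y=\min(x,1/x).$$
The two scores have correlation $a$. Minimizing (3) gives the gain
$$1+\frac{(y-a)_+^2}{1-a^2}.$$
With signed weights, as in the one-step estimator of BFW, $(y-a)_+^2$ becomes $(y-a)^2$.

Suppose that $f$ is unimodal. Then $E|\varepsilon|\ge1/\{4f(0)\}$, so $y\le\min(1,2a)$, and the convex gain is at most $4/3$. This value is approached by the uniform law on $[-1,1]$ with rare, widely spread contamination that raises the variance to one.

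Also $a\le\sqrt3/2$, because $f$ is a scale mixture of uniform densities. Hence the signed gain is at most $4$. This is approached by adding to the uniform density a tall central spike of vanishing mass.

Without unimodality the convex gain is still at most $2$. The signed gain is unbounded, as the equal mixture of $N(\pm\mu,1)$ shows when $\mu\to\infty$.

### 4.2 Composite quantile regression

For the levels $\tau_k=k/(K+1)$ we have $\gamma=\sqrt K$. Nonnegative weights therefore gain at most $1+\frac12\log K$ over the best level in the grid.

Signed weights behave differently. Put $a_k=f(F^{-1}(\tau_k))$ and $a_0=a_{K+1}=0$. The optimal signed weights give
$$\sigma_w^{-2}=(K+1)\sum_{k=0}^K(a_{k+1}-a_k)^2.$$
Take $a_k=\{\tau_k(1-\tau_k)\}^{1/2}$ for odd $k$, and let $a_k\to0$ for even $k$. The best single level has variance one, and the signed gain is asymptotic to $K^2/6$. Thus the logarithmic limit comes from the sign constraint on the weights.

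## 5 Discussion

All convex losses have scores that increase with the residual. Two such scores can be nearly uncorrelated only if they concentrate on very different tail probabilities. Bounded sensitivity leaves about $\log\gamma$ distinct scales of tail probability, and high dimensionality leaves about $\log(n/d)$. Our examples use all of these scales equally.

The comparisons are between methods tuned to the error law, and we have not studied the cost of tuning. Theorems 3.3 and 3.4 do not cover weights estimated from the same sample, non-Gaussian designs, or a general penalty level. For unbounded scores, Theorem 3.4 supplies a competing check loss, which need not belong to the original dictionary.

## Appendix A: Regularity Conditions

Every $\rho_k$ is finite and convex and has a unique minimizer.

**Condition 1.** $E\psi_k(\varepsilon)=0$, $0<E\psi_k^2(\varepsilon)<\infty$ and $0<a_k<\infty$ for each $k$.

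For bounded scores, this holds under $F_r$ after translation, whatever $F$ is.

**Condition 2.** The rows of $\mathbf X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite. They are independent of the i.i.d. errors.

**Condition 3.** The set $\mathcal B$ is closed and convex. Within the ball of radius $2r$ about zero, $\Sigma^{1/2}(\mathcal B-\beta^*)$ coincides with a closed convex cone $\mathcal T$. Let $d=E\|\Pi_{\mathcal T}\xi\|^2$, where $\Pi$ denotes projection and $\xi\sim N(0,I_p)$. For some fixed $\zeta>0$, we have $n^\zeta\le d\le n^{1-\zeta}$.

The cone requirement always holds for the oracle estimator. For a weighted $L_1$-ball with $\Sigma=I$, it holds if the nonzero $|\beta_j^*|$ are at least $2r$.

## Appendix B: Lemmas

By the quantile transformation, a score is a centered nondecreasing element of $L^2(0,1)$. The normalized check scores are
$$e_t(u)=\frac{1\{u>t\}-(1-t)}{\sqrt{t(1-t)}}.$$
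With $x_t=\frac12\log\{t/(1-t)\}$, they satisfy $\langle e_t,e_{t'}\rangle=\exp(-|x_t-x_{t'}|)$.

**Lemma B.1.** *Let $\psi_1,\dots,\psi_K$ be centered and nondecreasing, with $\|\psi_k\|=1$ and $|\psi_k|\le\gamma$, where $\gamma>1$. If $w\ge0$ and $\sum w_k=1$, then $\|\psi_w\|^2\ge1/G(K,\gamma)$.*

**Proof.** Nondecreasing functions have nonnegative covariance. This settles $\gamma=\infty$, since then $\|\psi_w\|^2\ge\sum w_k^2\ge1/K$. For finite $\gamma$, put $\tau=1/(1+\gamma^2)$.

*Step 1: check scores.* Suppose $\psi_k=e_{t_k}$ with $\tau\le t_1<\dots<t_K\le1-\tau$. Repeated levels can be merged, since $G$ increases with $K$. Put $\Delta_k=x_{t_{k+1}}-x_{t_k}$ and $q_k=e^{-\Delta_k}$. The vectors $e_{t_1}$ and $(e_{t_{k+1}}-q_ke_{t_k})/(1-q_k^2)^{1/2}$ are orthonormal. So the vector $\chi$ in their span with $\langle\chi,e_{t_k}\rangle=1$ for all $k$ satisfies
$$\|\chi\|^2=1+\sum_{k<K}\frac{1-q_k}{1+q_k}=1+\sum_{k<K}\tanh(\Delta_k/2). \tag{B.1}$$
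This is the known formula for the magnitude of a finite subset of the line (Leinster and Willerton, 2013). Since $\sum\Delta_k\le2\log\gamma$, concavity gives $\|\chi\|^2\le G(K,\gamma)$. Now use $1=\langle\chi,\psi_w\rangle\le\|\chi\|\|\psi_w\|$.

*Step 2: representation of a bounded score.* Let $\psi$ be one of the scores. Form $\bar\psi$ by averaging it over $(0,\tau)$ and over $(1-\tau,1)$. Then
$$\bar\psi=\int e_t\,\mu(dt),\qquad\mu(dt)=\sqrt{t(1-t)}\,d\bar\psi(t),$$
and $\mu$ is supported on $[\tau,1-\tau]$. We claim that $\mu$ has mass at least one.

On $(1-\tau,1)$, the function $\psi$ lies between $x=\psi((1-\tau)-)$ and $\gamma$. Let $y$ be its mean there. Averaging reduces the squared norm by at most $\tau(y-x)(\gamma-y)$. Since $\sqrt{\tau(1-\tau)}=\tau\gamma$, this bound equals
$$\mu\{1-\tau\}\,\big(1-\langle\bar\psi,e_{1-\tau}\rangle\big).$$
The lower end is analogous. Adding these two bounds to $\|\bar\psi\|^2=\int\langle\bar\psi,e_t\rangle\mu(dt)$ gives
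$$1=\|\psi\|^2\le\mu\{\tau\}+\mu\{1-\tau\}+\int_{(\tau,1-\tau)}\langle\bar\psi,e_t\rangle\,\mu(dt)\le\mu[\tau,1-\tau].$$

*Step 3: random rounding.* Draw independent levels $T_k$ from the normalized measures $\mu_k$. Covariances within each end interval are nonnegative, so for $k\ne l$,
$$\langle\psi_k,\psi_l\rangle\ge\langle\bar\psi_k,\bar\psi_l\rangle\ge E\langle e_{T_k},e_{T_l}\rangle.$$
For $k=l$, the two outer terms both equal one. Hence $\|\psi_w\|^2\ge E\|\sum w_ke_{T_k}\|^2$, and Step 1 applies. ∎

Letting $K\to\infty$ in Step 1 gives a bound that we use repeatedly. Let $H$ be a distribution function and $\phi$ a bounded nondecreasing function, one of them continuous. Then, for $0<\tau<1/2$,
$$\Big(\int_{\{\tau\le H\le1-\tau\}}\sqrt{H(1-H)}\,d\phi\Big)^2\le\Big(1+\tfrac12\log\tfrac1\tau\Big)\operatorname{Var}_H\phi. \tag{B.2}$$
Here we also used that discarding part of the measure $d\phi$ cannot increase the variance.

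For the high-dimensional results, change variables so that $\Sigma=I$ and $r=1$. Put $\ell=\log n$, $\kappa=d/n$ and $W=\varepsilon+Z$, where $Z\sim N(0,I_n)$ is independent of $\varepsilon$. Let $H$ and $h$ be the distribution function and density of $W_1$, and put $V=H(1-H)$. The empirical versions are $H_n$, $V_n=H_n(1-H_n)$ and
$$h_n(b)=\frac1n\sum_i(Z_i-\bar Z)1\{W_i>b\}.$$
The last definition reflects the identity $E[Z_11\{W_1>b\}]=h(b)$.

The subgradients of $L$ at $e$ have the form $g=\sum w_kg_k$, where
$$\mathbf 1^Tg_k=0,\qquad g_{ki}\in\partial\rho_k(e_i+c_k)\quad\text{for some }c_k. \tag{B.3}$$
For $\lambda>0$, the relation $v\in\lambda\partial L(W-v)$ has a unique solution, the minimizer of $\lambda L(W-v)+\|v\|^2/2$. Comparing two such minimization problems shows that $\|v\|$ is nondecreasing in $\lambda$.

By (B.3), $v$ is centered, and $W_i-v_i>W_j-v_j$ implies $v_i\ge v_j$. It follows that $0\le v_i-v_j\le W_i-W_j$ whenever $W_i>W_j$. Thus $v_i=\phi(W_i)$ for a nondecreasing 1-Lipschitz function $\phi$ that is constant outside the sample range. We call such a solution a *displacement* if
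$$\sqrt d-2d^{1/8}\le\|v\|\le\sqrt d.$$

**Lemma B.2.** *Assume Conditions 2 and 3, and fix $\eta'>0$.*

*(a) If, with probability tending to one, every displacement satisfies $Z^Tv\ge(1+\eta')d$, then $P(\mathcal E_+)\to1$.*

*(b) If, with probability tending to one, every displacement satisfies $Z^Tv\le(1-\eta')d$, then $P(\mathcal E_-)\to0$.*

**Proof.** We use the following theorem of Thrampoulidis, Oymak and Hassibi (2015); see also (16) and (21) of arXiv:1408.4837. For compact sets $A,U$ and a continuous function $Q$, put
$$\Phi=\min_{u\in A}\max_{g\in U}\{-g^T\mathbf Xu+Q(g)\},\qquad \Phi'=\min_{u\in A}\max_{g\in U}\{\|u\|Z^Tg-\|g\|\xi^Tu+Q(g)\},$$
where $\mathbf X,Z,\xi$ have independent standard normal entries. Then $P(\Phi<x)\le2P(\Phi'\le x)$. If $A,U$ are convex and $Q$ is concave, then also $P(\Phi>x)\le2P(\Phi'\ge x)$.

Condition on $\varepsilon$. The level sets $\mathcal K=\{L\le c\}$ are compact modulo $\mathbb R\mathbf 1$, and the smallest one is $\mathbb R\mathbf 1$. As $c$ increases, $E_Z\operatorname{dist}(W,\mathcal K)$ decreases continuously to zero. It starts from at least $E\|Z-\bar Z\mathbf 1\|>\sqrt d$. Choose $c>\min L$ so that it equals $\sqrt d-d^{1/8}$.

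Put $v=W-\Pi_{\mathcal K}W$ and $\omega=\|\Pi_{\mathcal T}\xi\|$. Both $\|v\|$ and $\omega$ are 1-Lipschitz functions of Gaussian vectors, so they have variance at most one. With probability tending to one,
$$\sqrt d-2d^{1/8}\le\|v\|\le\min(\omega,\sqrt d),\qquad\omega\le\sqrt d+d^{1/8}.$$
Since $c>\min L$, the normal vector $v$ is a positive multiple of a subgradient at $W-v$. Hence $v$ is a displacement.

Let $U$ be the unit ball of $\mathbf 1^\perp$ and $Q(g)=\min_{x\in\mathcal K}g^T(\varepsilon-x)$. Then $\Phi=\min_{u\in A}\operatorname{dist}(\varepsilon-\mathbf Xu,\mathcal K)$. Both $\Phi$ and $\Phi'$ are nonnegative, and we apply the comparisons with $x\downarrow0$.

First let $A$ be the unit ball of $\mathcal T$. The choice $u=\Pi_{\mathcal T}\xi/\omega$ gives $\Phi'=0$, because $\|v\|\le\omega$. So, with probability tending to one, some $u_0\in A$ has $L(\varepsilon-\mathbf Xu_0)\le c$.

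Next let $u\in\mathcal T$ have norm $t\le2$. Taking $g=v/\|v\|$, the inner maximum in $\Phi'$ is at least
$$\|v\|+(t-1)\frac{Z^Tv}{\|v\|}-t\omega\ \ge\ (t-1)\Big(\frac{Z^Tv}{\|v\|}-\sqrt d\Big)-4d^{1/8}.$$

In case (a), this is positive at $t=1+\theta$. Take $A$ to be the sphere of that radius in $\mathcal T$. With probability tending to one, the closed convex set $\{u\in\mathcal B-\beta^*:L(\varepsilon-\mathbf Xu)\le c\}$ contains $u_0$ and avoids this sphere. It therefore lies inside the sphere, which gives $\mathcal E_+$.

In case (b), the bound is positive for all $t\le1-\theta$. Take $A$ to be the ball of radius $1-\theta$ in $\mathcal T$. With probability tending to one, each of its points has loss greater than $c$, and so is beaten by $u_0$. ∎

**Lemma B.3.** *With probability tending to one, for all $b$,*
$$|H_n(b)-H(b)|\vee|h_n(b)-h(b)|\le R(b):=\ell^2\{\sqrt{V(b)/n}+1/n\}. \tag{B.4}$$
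*On this event, for every bounded nondecreasing $\phi$, both*
$$\Big|\frac1n\sum_i\phi(W_i)-\int\phi\,dH\Big|\quad\text{and}\quad\Big|\frac1n\sum_i(Z_i-\bar Z)\phi(W_i)-\int h\,d\phi\Big|$$
*are at most*
$$\int R\,d\phi\le\ell^3\Big\{\frac{\operatorname{sd}_H\phi}{\sqrt n}+\frac{\sup\phi-\inf\phi}{n}\Big\}. \tag{B.5}$$

**Proof.** With probability tending to one, $\max|Z_i|\le2\sqrt\ell$ and $|\bar Z|\le\sqrt{\ell/n}$. Truncating $Z_i$ at that level changes the relevant means by $O(n^{-2})$.

For $b$ above the median, apply Bernstein's inequality to $1\{W_i>b\}$ and to the truncated variables $Z_i^\pm1\{W_i>b\}$, at the points where $nH(b)$ is an integer. A union bound gives deviations $O(\ell^{3/2}\{\sqrt{V/n}+1/n\})$. Monotonicity in $b$ extends this to the remaining points. Below the median, use the complementary indicators. This proves (B.4).

By continuity of $H$ and $h$, the same bound holds for left limits. Integrate it against $d\phi$, and use (B.2) with $\tau=1/n$ to obtain (B.5). ∎

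**Lemma B.4.** *We have $(\log h)''\ge-1$. For large $n$, all $|x|\le1$ and all measurable $0\le\chi\le1$,*
$$h(b+x)\le e^{\ell|x|}h(b)+n^{-10},\qquad E\chi(W_1+x)\le e^{\ell|x|}E\chi(W_1)+n^{-10}.$$

**Proof.** The function $e^{b^2/2}h(b)$ is a mixture of exponentials, hence log-convex. For the two inequalities, the standard normal density satisfies $\varphi(z\pm x)\le e^{\ell|x|}\varphi(z)$ when $|z|\le\ell$. The range $|z|>\ell$ contributes less than $n^{-10}$. ∎

## Appendix C: Proofs of Theorems

**Proof of Theorem 3.1.** (a) Normalize so that $\|\psi_k\|=1$ and $\sum w_k=1$. We use Maurey's sampling argument. Draw $m$ indices independently from $w$, and let $w'$ be their empirical distribution. By Lemma B.1,
$$E\|\psi_{w'}\|^2=(1-1/m)\|\psi_w\|^2+1/m\le\{1+(G-1)/m\}\|\psi_w\|^2.$$
Also $E(\sum w_k'a_k)^2\ge(\sum w_ka_k)^2$. Some realization of $w'$ therefore satisfies the claim. The case $m=1$ bounds the gain.

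(b) Choose levels $t_k$ so that the $x_{t_k}$ are equally spaced from $-\log\gamma$ to $\log\gamma$. Let $J$ interpolate $\sqrt{u(1-u)}$ linearly at $0,t_1,\dots,t_K,1$. Then $J$ is symmetric and concave, with $J(u)\le\sqrt{u(1-u)}$ and $|J'|\le\gamma$.

Define $F=F_{K,\gamma}$ by $F^{-1}(u)=\int_{1/2}^udt/J(t)$. Its density is $f=J\circ F$, and $(\log f)'=J'\circ F$. So $f$ is symmetric and log-concave.

Each score $e_{t_k}$ has sensitivity at most $\gamma$, and
$$a_k=\frac{J(t_k)}{\sqrt{t_k(1-t_k)}}=\langle-J',e_{t_k}\rangle=1.$$
Thus $\sigma_k^2=1$. By concavity, $-J'=\sum w_ke_{t_k}$ with $w\ge0$. This is the vector $\chi$ in (B.1), so $\sum w_k=\|\psi_w\|^2=G$. Hence $\sigma_w^2=1/G$. ∎

**Proof of Theorem 3.2.** We have $a_k\le\|\psi_k\|/\min_l\sigma_l$. By Minkowski's inequality, $\|\psi_k\|\le\int\sqrt{u(1-u)}\,d\psi_k$. Integration by parts now gives
$$\text{gain}\le\frac{\langle\psi_w,\chi\rangle^2}{\|\psi_w\|^2},\qquad\chi(u)=\frac{u-1/2}{\sqrt{u(1-u)}}. \tag{C.1}$$
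The pairing is finite because $\psi_w$ is bounded and $\chi$ is integrable. We maximize the ratio by the clipping argument of Hampel (1974).

Let $\chi_c$ be $\chi$ clipped to $[-c,c]$, with $c=\sinh t$. Under the substitution $u=(1+\sin x)/2$ we have $\chi=\tan x$, and direct integration gives
$$\langle\chi_c,\chi\rangle=t,\qquad\|\chi-\chi_c\|_1=e^{-t},\qquad\|\chi_c\|^2=t-ce^{-t}=v(t).$$
The ratio $c/\|\chi_c\|$ increases continuously and strictly from $1$ to $\infty$, so $t$ is well defined.

Rescale so that $\|\psi_w\|=\|\chi_c\|$. Then $|\psi_w|\le c$, and
$$\langle\psi_w,\chi\rangle\le\|\chi_c\|^2+c\|\chi-\chi_c\|_1=t.$$
This proves the upper bound.

For the density $\frac12\cos x$ on $[-\pi/2,\pi/2]$, every check loss has variance one, and (C.1) is an equality for composite quantile losses. Approximate $\chi_{c'}$ uniformly by centered nondecreasing step functions, and let $c'\uparrow c$. This proves sharpness. The expansion follows from $t^2/v(t)=t+O(1)$ and $\log\gamma=t-\frac12\log t+O(1)$. ∎

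**Proof of Theorem 3.3.** (a) Translate and rescale the losses so that $E\psi_k(W_1)=0$, $E\psi_k^2(W_1)=1$ and $\sum w_k=1$. Put $a=\int h\,d\psi_w$ and $S^2=E\psi_w^2(W_1)$. Then $N_w=dS^2/a^2$, and Lemma B.1 gives $1/\ell\le S^2\le1$.

Let $\delta=\ell^{-4}$ and $\lambda_0=\delta/(2\gamma)$. We claim that on the event (B.4), uniformly over $0<\lambda\le\lambda_0$ and $g\in\partial L(W-\lambda g)$,
$$\|g\|=(1+o(1))\sqrt n\,S,\qquad Z^Tg=(1+o(1))na+O(\ell^8\sqrt n). \tag{C.2}$$

*Step 1: the fitted locations.* Since $\|\lambda g\|_\infty<\delta$, (B.3) gives
$$\psi_k(W_i+c_k-\delta)\le g_{ki}\le\psi_k(W_i+c_k+\delta).$$
Let $m_k(c)=E\psi_k(W_1+c)$, and let $I_k$ be the interval on which $|m_k|\le\ell^4/\sqrt n$. For $c\in I_k$, monotonicity gives
$$E\{\psi_k(W_1+c)-\psi_k(W_1)\}^2\le2\gamma|m_k(c)|\le2d^{-1/2}. \tag{C.3}$$
By (B.5), the sample mean of $\psi_k(W_i+c)$ differs from $m_k(c)$ by $O(\ell^3/\sqrt n)$ on $I_k$. It is therefore positive at the right endpoint and negative at the left endpoint, whenever these are finite.

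Since $g_k$ is centered, $c_k$ lies within $\delta$ of some $c_k'\in I_k$. Put $\tilde\psi(x)=\sum w_k\psi_k(x+c_k')$. The vector $g$ is nondecreasing in $W$, so we can write $g_i=\phi(W_i)$ for a nondecreasing $\phi$ with
$$\tilde\psi(x-2\delta)\le\phi(x)\le\tilde\psi(x+2\delta)\quad\text{for all }x. \tag{C.4}$$

*Step 2: the norm.* For $x\le y$, we have $(y-x)^2\le2(y|y|-x|x|)$. Apply this to the two bounds in (C.4), and use Lemma B.4 for the squared positive and negative parts of $\tilde\psi$. This gives
$$\int(\phi-\tilde\psi)^2dH=O(\ell\delta)=o(S^2).$$
Together with (C.3), it follows that $\int\phi^2dH=(1+o(1))S^2$. Now apply (B.5) to the nondecreasing functions $\phi_+^2$ and $-\phi_-^2$. The sampling error is $O(\ell^3\gamma/\sqrt n)=o(S^2)$. This proves the first part of (C.2).

*Step 3: the inner product.* By Lemma B.4, shifting $c$ by at most $2\delta$ changes $m_k'(c)=\int h(b-c)\,d\psi_k(b)$ by a factor $1+o(1)$ and an additive $O(n^{-9})$.

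If $|c_k'|\le\delta$, this compares $m_k'(c_k')$ with $a_k=m_k'(0)$. If $|c_k'|>\delta$, then both numbers are $O(\ell^8/\sqrt n)$, because the integral of $m_k'$ between $0$ and $c_k'$ is at most $\ell^4/\sqrt n$. In either case,
$$m_k'(c_k')=(1+o(1))a_k+O(\ell^8/\sqrt n).$$

By (C.4), the generalized inverses of $\phi$ and $\tilde\psi$ differ by at most $2\delta$. Writing $\int h\,d\phi=\int h(\phi^{-1}(y))\,dy$ and using Lemma B.4 again, we get
$$\int h\,d\phi=(1+o(1))a+O(\ell^8/\sqrt n).$$
Since $g$ is centered, (B.5) completes the proof of (C.2).

*Step 4: conclusion.* At $\lambda=\lambda_0$,
$$\|\lambda g\|\ge(1-o(1))\frac{\sqrt n}{2\gamma\ell^{9/2}}>\sqrt d.$$
So every displacement has $\lambda<\lambda_0$, and (C.2) gives
$$Z^Tv/d=(1+o(1))\sqrt{n/N_w}+o(1).$$
Lemma B.2 proves (a).

(b) Applying (a) along subsequences gives $N_w\le(1+o(1))n$. By Theorem 3.1 at the law $F_r$, some component has $d\sigma_k^2(F_r)/r^2\le G(K,\gamma)N_w$. The hypotheses of (a) remain valid at the larger sample size, with a smaller $\zeta$. Apply (a) to this component.

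(c) Return to the original scale, and let $F=F_{K,\gamma}$. Since $|(\log f)'|\le\gamma$, the density of $F_r$ is uniformly $(1+o(1))f$ whenever $r\gamma\to0$. The same then holds for both tail probabilities. As $J(u)/u$ is nonincreasing and $J(u)/(1-u)$ is nondecreasing, the density at each quantile changes by a factor $1+o(1)$. Hence
$$\sigma_k^2(F_r)=1+o(1),\qquad\sigma_w^2(F_r)=(1+o(1))/G(K,\gamma), \tag{C.5}$$
even if $K$ and $\gamma$ vary with $n$.

Take $r^2=(1+\eta/2)d/\{nG(K,\gamma)\}$. Apply (a) at accuracy $(1-2\theta)r$ for the composite, and at accuracy $(1+3\theta)r$ for the components. ∎

**Proof of Theorem 3.4.** Take $r=1$ again. Put $\tau_0=\kappa/\sqrt\ell$ and $\mathcal I=\{b:\tau_0\le H(b)\le1-\tau_0\}$, and work on the event (B.4). On $\mathcal I$, the ratios $H_n/H$ and $(1-H_n)/(1-H)$ tend uniformly to one.

Let $v_i=\phi(W_i)$ be a displacement. Inside the sample range $V_n\ge1/(2n)$, so (B.4) implies $R\le C\ell^4\sqrt{V_n/n}$ there. Applying (B.2) to $H_n$ gives $n\int R\,d\phi=O(\ell^5\sqrt d)$. Since $\phi$ is 1-Lipschitz, the complement of $\mathcal I$ contributes at most $2\tau_0$ to $\int h\,d\phi$. Therefore
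$$Z^Tv=n\int_{\mathcal I}h\,d\phi+o(d). \tag{C.6}$$

For the check loss at level $\tau$, (B.3) shows that $v$ is the centered version of $W$ clipped to an interval $[b_1,b_2]$, where
$$H_n(b_1)\le\tau\le H_n(b_2). \tag{C.7}$$
For any $[x,y]\subset[b_1,b_2]$, put $p_1=H_n(x)$ and $p_2=1-H_n(y)$. Considering the observations on either side of $[x,y]$ gives
$$\|v\|^2\ge n(y-x)^2\max\{p_1p_2,\ \tfrac12\min(p_1,p_2)\}. \tag{C.8}$$

(a) *Step 1: an informative point.* Let $q=\max_{\mathcal I}h/\sqrt V$. By (C.6), and (B.2) for $H_n$ with $\tau=\tau_0/2$, every displacement satisfies
$$Z^Tv\le(1+o(1))\,q\sqrt{nd\,\Gamma}+o(d).$$
Lemma B.2(b) and the hypothesis force $\liminf q^2n\Gamma/d\ge1$.

Now replace $n$ by $\lceil(1+\eta)\Gamma n\rceil$, and redefine $\kappa$ and $\ell$ accordingly. We have found a nonrandom point $b_0$ such that, for a constant $c>0$,
$$V(b_0)\ge c\kappa\sqrt\ell,\qquad h(b_0)\ge h_0:=\{(1+\eta/2)\kappa V(b_0)\}^{1/2}.$$

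*Step 2: an informative interval.* By reflection, assume $h'(b_0)\ge0$. Put $\Delta=\ell^{-1/20}$. Lemma B.4 gives
$$h(y)\ge e^{-\Delta^2/2}h(x)\qquad\text{for } b_0\le x\le y\le b_0+\Delta.$$
On this interval, therefore, $h(y)\ge e^{-\Delta^2/2}h_0$ and $V(y)\le V(b_0)+2\Delta h(y)$. The map $z\mapsto z^2/\{V(b_0)+2\Delta z\}$ is increasing, and $h_0/V(b_0)\to0$. So, for large $n$,
$$h^2\ge(1+\eta/3)\kappa V\quad\text{on }[b_0,b_0+\Delta]. \tag{C.9}$$
Let $b=b_0+\Delta/2$, and choose the level $\tau=H(b)$. On $I=[b-\Delta/4,b+\Delta/4]$,
$$\min(H,1-H)\ge\Delta h_0/8\ge c'\kappa\ell^{1/5} \tag{C.10}$$
for a constant $c'>0$. In particular, $H_n$, $1-H_n$ and $h_n$ equal their population versions up to factors $1+o(1)$ on $I$.

*Step 3: the clipping interval lies in $I$.* For $x=b\pm\Delta/8$, either $|H(x)-\tau|\ge V(x)/2$, or $V\ge V(x)/2$ between $b$ and $x$. In the second case, (C.9) gives
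$$|H(x)-\tau|\ge(\Delta/8)\sqrt{\kappa V(x)/2}.$$
Both lower bounds exceed $R(x)$ for large $n$. By (C.7), the interval $[b_1,b_2]$ therefore meets $[b-\Delta/8,b+\Delta/8]$.

If it were not contained in $I$, it would contain a subinterval of $I$ of length $\Delta/8$. Then (C.8) and (C.10) would give $\|v\|^2\ge c''d\,\ell^{1/10}>d$, which is impossible.

*Step 4: conclusion.* Minkowski's inequality gives $\|v\|\le\sqrt n\int_{b_1}^{b_2}\sqrt{V_n}$. With (C.9), this yields
$$Z^Tv=n\int_{b_1}^{b_2}h_n\ \ge\ \sqrt{(1+\eta/4)d}\;\|v\|.$$
Lemma B.2(a) proves (a).

(b) Take $F=F_{K,\gamma}$ with
$$\gamma^2=\frac{n}{d\log^{10}n},\qquad K=\lceil\log^2n\rceil,\qquad r^2=\frac{(1+\eta/2)d}{n\Gamma}.$$
Then $G(K,\gamma)=(1+o(1))\Gamma$ and $r\gamma=O(\log^{-5}n)$. By (C.5), and Theorem 3.3(a) at accuracy $(1-2\theta)r$, the composite has $P(\mathcal E_-)\to1$.

Now consider any check loss with $m=\lfloor(1-\eta)\Gamma n\rfloor$ observations, at accuracy $r'=(1+3\theta)r$. Rescale this accuracy to one. Since $f\le\sqrt{F(1-F)}$, Jensen's inequality gives $h\le r'\sqrt V$. Likewise, $h\le r'\gamma\min(H,1-H)$.

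Use (C.6) with $m$ in place of $n$, and let $[x,y]=[b_1,b_2]\cap\mathcal I$. If this set is empty, then $Z^Tv=o(d)$. Otherwise (C.8) gives $y-x=O(\ell^{1/4})$, so both $H$ and $1-H$ vary by factors $1+o(1)$ on $[x,y]$. A second use of (C.8) gives
$$\sqrt m\int_x^y\sqrt V\le(1+o(1))\sqrt d.$$
Since $mr'^2/d\le1-\eta/2+o(1)$, we conclude that for large $n$,
$$Z^Tv\le(1+o(1))r'\sqrt{md}+o(d)\le(1-\eta/5)d.$$
By Lemma B.2(b), with probability tending to one no solution lies within $(1-\theta)r'\ge(1+\theta)r$ of $\beta^*$. Hence $P(\mathcal E_+)\to0$. ∎
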